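# A short proof of the convergence theorem for learning through STDP, and the limits of its scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Pecevski and Maass (2016) state that spike-timing-dependent plasticity (STDP) and intrinsic plasticity drive their stochastic association module, with probability 1, to the constrained local minima of a Kullback-Leibler divergence. They assume that the box to which the parameters are clipped contains the set of critical points, and tacitly that this set is nonempty. We prove the theorem under these assumptions, using only martingale convergence, and obtain convergence to the unique global minimum. The proof is short partly because the assumptions turn out to allow only one hidden neuron per output value.

A second short argument covers any number of hidden neurons, without these two assumptions. It gives convergence to the set of critical points on almost every run that is clipped only finitely often. Two counterexamples with two hidden neurons show that the condition on clipping cannot be dropped, and that "critical points" cannot be replaced by "local minima".

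## Significance statement

Convergence proofs for STDP in winner-take-all circuits often rely on the theory of stochastic approximation through differential equations. For the idealized module of Pecevski and Maass, inequalities for a single plasticity step can replace this theory. The resulting proofs can be checked directly, and they separate what the plasticity rules guarantee from what they do not.

## Introduction

A weight-dependent form of STDP lets a winner-take-all circuit fit a mixture model by an online version of Expectation Maximization (EM) (Nessler et al., 2013). Pecevski and Maass (2016), cited below as PM, combine such circuits into a module that learns the joint distribution of inputs and an output. Their main theorem (Theorem 1, restated as Theorem 1\*) concerns the convergence of this module.

Their proof introduces an auxiliary likelihood and a Lagrangian, determines the limit set of a differential equation in two stages, and applies a theorem of Kushner and Yin (2003). It then passes from critical points to local minima by remarking that noise drives the parameters away from unstable points.

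We first prove the theorem as stated, without these tools. Since its hypothesis excludes the mixtures that motivate the module, we then treat any number of hidden neurons with a single Lyapunov function. There our conclusion is weaker: convergence to critical points, provided that clipping eventually stops. Two examples show that the stronger conclusion is false in that generality. The convergence proofs do not use the examples.

## Results

We use the discrete-time model of the convergence proof in PM. One hidden neuron fires per example, and the auxiliary zero values of the variables have probability zero (their Eq. 34).

Examples $\langle\mathbf x,z\rangle$, with $\mathbf x=(x^1,\dots,x^I)$, are drawn independently from a distribution $p^*$ on a finite product set. Each hidden neuron $k$ is assigned to a value $l(k)$ of $z$, and each value $l$ has $J^l\ge1$ neurons. The vector $\theta$ consists of biases $b_k$ and weights $w_{kim}$, one for each value $m$ of $x^i$. These are the parameters $\hat b,\hat w$ of PM. Put

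$$f(\mathbf x,z;\theta)=\sum_{k:\,l(k)=z}\exp\Big(b_k+\sum_i w_{kix^i}\Big).\tag{1}$$

We group the coordinates of $\theta$ into *blocks* $B$: one block of all biases, and one block $(w_{kim})_m$ for each pair $(k,i)$. The normalization constraints say that

$$c_B(\theta)=\sum_{j\in B}e^{\theta_j}-1$$

vanishes for every block. On the set $C$ where they hold, $f$ is the internal model of the module, and the objective is $\mathcal U(\theta)=D_{KL}(p^*\,\|\,f)$.

In response to an example, a neuron $k$ with $l(k)=z$ fires with probability proportional to its term in (1). Let $X_j=1$ if $\theta_j$ occurs in that term, and $X_j=0$ otherwise. Let $X_B=\sum_{j\in B}X_j\in\{0,1\}$. Both plasticity rules then read

$$\theta(n+1)=\Omega\big(\theta(n)+\eta_n\Delta(n)\big),\qquad \Delta_j=\tau_B\big(X_je^{-\theta_j}-X_B\big)\quad(j\in B).\tag{2}$$

Here $\tau_B=\tau>0$ for the biases and $\tau_B=1$ otherwise. The map $\Omega$ clips each coordinate to the box $D$ given by $-b_{min}\le b_k\le0$ and $-w_{min}\le w_{kim}\le0$, and $\theta(0)\in D$. The learning rates $\eta_n\ge0$ are deterministic, with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

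Write $s_j(\theta)$, $s_B(\theta)$ and $h(\theta)$ for the means of $X_j$, $X_B$ and $\Delta$. The set defined by Eq. 61 of PM is

$$G=\{\theta: h(\theta)=0\}=\{\theta: s_j=s_Be^{\theta_j}\text{ for all }B\text{ and }j\in B\}.\tag{3}$$

It is the set of critical points of $\mathcal U$ on $C$ (see Methods).

### The convergence theorem has an elementary proof

Directly after their Eq. 61, PM assume that $D$ contains $G$. Their theorem also needs $G$ to be nonempty, since otherwise there is no local minimum to approach. Its hypothesis is therefore

$$\emptyset\ne G\subseteq D.\tag{4}$$

Under (4), $\theta(n)$ converges with probability 1 to the unique minimum of $\mathcal U$ on $C$ (Theorem 1 in Methods). The reason is that two identical neurons can share their prior probability in any ratio, which would make $G$ unbounded. So (4) forces $J^l=1$ for all $l$, and then the mean update moves every coordinate toward its optimum.

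### One Lyapunov function covers any number of hidden neurons

Without (4) we use the negative log-likelihood plus $\sum_B|c_B|$. An unclipped step does not increase this function in expectation, up to $O(\eta_n^2)$, whether or not the constraints hold. Normalization and learning can therefore be analyzed together.

It follows that almost every run that is clipped only finitely often approaches $G$. The same inequality bounds the long-run average of the squared mean update however often clipping occurs (Theorem 2 in Methods).

The next two examples have one value of $z$ and two hidden neurons. They hold for all $b_{min},w_{min}>\log4$, with $\theta(0)$ uniform on $D$ and $\eta_n=1/(n+N)$ for sufficiently large $N$.

### Example 1: Persistent clipping can keep the module away from all critical points

Let two binary inputs be equal and uniformly distributed. With positive probability, $\theta(n)$ stays at a distance from $G$ that is bounded away from zero.

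### Example 2: Noise need not remove the module from a critical point that is not a minimum

There are a strictly positive $p^*$ and an isolated point $\theta^\circ$ of $G$, interior to $D$, which is not a local minimum of $\mathcal U$ on $C$. With positive probability, no step is clipped and $\theta(n)\to\theta^\circ$.

## Discussion

The theorem of PM is correct under (4), but it does not extend to several hidden neurons per output value. Example 1 reflects the absence of a clipping term in their differential equation. Example 2 shows that the passage from critical points to minima can fail even when clipping plays no role. Neither example bears on their simulation results.

### Related work

The connection between these plasticity rules and EM is due to Nessler et al. (2013). The averaged form of our identity (5) appears in Eqs. 67 and 68 of PM. On $C$, our function $R$ is essentially the sum of squares in their Eq. 70. We derive both directly.

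Cappé and Moulines (2009) prove that a related online EM algorithm converges to stationary points. They assume stability of the iterates and a nowhere dense set of critical values.

The techniques used here are known. Our Lemma is a special case of the theorem of Robbins and Siegmund (1971), and the squared-distance argument goes back to Robbins and Monro (1951). Duplicating a hidden unit to produce critical points is familiar from Fukumizu and Amari (2000).

Our Lyapunov function is an exact penalty function. Schechtman et al. (2023) use such a function for stochastic gradient methods that are attracted to a constraint manifold. Applying martingale convergence a second time, to the squared gradient, follows Bottou (1998). What makes these ideas effective here is that (5) holds for every single spike, and that penalty weight 1 suffices on all of $D$.

Pemantle (1991) showed that urn processes can converge to equilibria that attract from one side only. Example 2 realizes this phenomenon in the module.

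### Questions for further research

With several hidden neurons per output value, we do not determine whether runs that are clipped infinitely often converge. Example 2 uses a specially chosen $p^*$, and we leave open whether unclipped runs approach local minima for generic $p^*$.

## Methods

We first give the convergence proofs and then the details of the examples.

### Proof that the plasticity rules converge

**Definitions and assumptions.** We write $\mathbb E_n$ for expectation given the history up to $\theta(n)$. Since $\Delta$ is bounded on $D$, all $O(\cdot)$ terms in this subsection are uniform on $D$.

Let $\mathcal L(\theta)=\mathbb E_{p^*}\log f$ for all $\theta$. On $C$ we have $\mathcal U=\text{const}-\mathcal L$. Differentiating (1) gives $\partial_j\mathcal L=s_j\ge0$, and (2) gives

$$\nabla c_B\cdot\Delta=\sum_{j\in B}e^{\theta_j}\Delta_j=-\tau_BX_B\,c_B.\tag{5}$$

At a point of $G$, neuron $k$ fires with probability $e^{b_k}>0$. Hence all $s_B$ and $s_j$ are positive there, and summing (3) over a block shows $G\subseteq C$.

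On $C$, the vector $h$ is tangent to $C$ by (5). Every tangent vector $u$ satisfies $\sum_{j\in B}e^{\theta_j}u_j=0$, so

$$\nabla\mathcal L\cdot u=\sum_B\sum_{j\in B}\tau_B^{-1}e^{\theta_j}h_ju_j.\tag{6}$$

Thus $-h$ is the gradient of $\mathcal U$ on $C$ for the inner product on the right, and $G$ is its set of critical points.

**Lemma.** *Let $Z_n,A_n\ge0$ be bounded and adapted, with $\mathbb E_nZ_{n+1}\le Z_n-\eta_nA_n+K\eta_n^2$ for a constant $K$. Then, with probability 1, $Z_n$ converges and $\liminf A_n=0$.*

*Proof:* The sequence $Z_n+\sum_{m<n}\eta_mA_m+K\sum_{m\ge n}\eta_m^2$ is a nonnegative supermartingale, so it has a finite limit with probability 1. Hence $\sum\eta_nA_n<\infty$ and $Z_n$ converges. Now use $\sum\eta_n=\infty$. ∎

**The convergence theorem and its proof.** The following statement contains Theorem 1\* of PM.

**Theorem 1.** *Assume (4). Then $\mathcal U$ has exactly one local minimum $\theta^*$ on $C$, this minimum is global, and $\theta(n)\to\theta^*$ with probability 1.*

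*Proof:* All $s_j$ are positive at a point of $G$, so $p^*(x^i=m,z=l)>0$ for all $i,m,l$. Choose $\lambda_k>0$ with $\sum_{l(k)=l}\lambda_k=1$ for every $l$, and set

$$e^{b_k}=\lambda_k\,p^*(z=l(k)),\qquad e^{w_{kim}}=p^*(x^i=m\mid z=l(k)).$$

Given $z=l(k)$, neuron $k$ then fires with probability $\lambda_k$ whatever $\mathbf x$ is. So this point satisfies (3). If some $J^l\ge2$, letting one $\lambda_k\to0$ produces points of $G$ outside $D$. Hence all $J^l=1$.

Now the example determines $X$. The $s_j$ are therefore positive constants, $\mathcal L=\sum_js_j\theta_j$, and $G$ is the single point $\theta^*_j=\log(s_j/s_B)$. It is the global minimum, because on $C$

$$\mathcal L(\theta)-\mathcal L(\theta^*)\le\sum_js_j\big(e^{\theta_j-\theta_j^*}-1\big)=\sum_Bs_Bc_B=0.$$

We have $h_j=\tau_Bs_j(e^{-\theta_j}-e^{-\theta^*_j})$, and $e^{-t}$ has slope at most $-1$ for $t\le0$. So $(\theta-\theta^*)\cdot h\le-a|\theta-\theta^*|^2$ on $D$, where $a=\min\tau_Bs_j>0$. Clipping does not increase the distance to $\theta^*\in D$. Thus $Z_n=|\theta(n)-\theta^*|^2$ satisfies

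$$\mathbb E_nZ_{n+1}\le Z_n-2a\eta_nZ_n+O(\eta_n^2).$$

By the Lemma, $Z_n$ converges and its limit is 0. ∎

**Any number of hidden neurons.** Define

$$R(\theta)=\sum_B\sum_{j\in B}\tau_B^{-1}e^{\theta_j}h_j^2,\qquad \varepsilon=\sum_B\sum_{j\in B}\tau_B\,\varepsilon_j,$$

where $\varepsilon_j=e^{-b_{min}}$ for biases and $\varepsilon_j=e^{-w_{min}}$ for weights. The function $R$ vanishes exactly on $G$.

**Theorem 2.** *For arbitrary $p^*$, $J^l$ and $D$, the following hold with probability 1.*

*(a) If only finitely many steps are clipped, the distance from $\theta(n)$ to $G\cap D$ tends to 0.*

*(b) In any case, $\displaystyle\limsup_{M\to\infty}\ \frac{\sum_{n<M}\eta_nR(\theta(n))}{\sum_{n<M}\eta_n}\le\varepsilon$.*

*Proof:* After discarding finitely many steps, we may assume $\eta_n\tau_B\le\varepsilon_j$ for all $j\in B$. Write $\theta=\theta(n)$, $\eta=\eta_n$ and $\theta'=\theta+\eta\Delta$. Let

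$$V=K_0-\mathcal L+\sum_B|c_B|,$$

with $K_0$ so large that $V\ge0$ at all possible $\theta$ and $\theta'$. Expanding the squares in $R$ gives the first of the following identities, and (5) gives the second:

$$\nabla\mathcal L\cdot h=R-\sum_B\tau_Bs_B^2c_B,\qquad |c_B(\theta')|=(1-\eta\tau_BX_B)\,|c_B(\theta)|+O(\eta^2).$$

Since $0\le s_B\le1$, we have $s_B^2c_B\le s_B|c_B|$. Therefore

$$\mathbb E_nV(\theta')\le V(\theta)-\eta R(\theta)+O(\eta^2).\tag{7}$$

(a) Each term of $\nabla R$ contains a factor $h_j$, so $|\nabla R\cdot h|\le KR$ on $D$ for some $K$. By (7), $W=KV+R$ satisfies $\mathbb E_nW(\theta')\le W(\theta)+O(\eta^2)$.

Fix $n_0$, and let $\chi_n$ indicate that none of the steps $n_0,\dots,n-1$ was clipped. Then $\chi_{n+1}V(\theta(n+1))\le\chi_nV(\theta')$, and likewise for $W$. By the Lemma, $\chi_nV(\theta(n))$ and $\chi_nW(\theta(n))$ converge, and $\liminf\chi_nR(\theta(n))=0$.

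If no step from $n_0$ on is clipped, $R=W-KV$ therefore converges, and its limit is 0. Compactness of $D$ and a union over $n_0$ give (a).

(b) We have $\eta\Delta_j\le\eta\tau_B(e^{-\theta_j}-1)\le\eta\tau_Be^{-\theta_j}|\theta_j|\le|\theta_j|$, so only the lower bounds clip. Clipping thus cannot decrease $\mathcal L$. Since $\Delta_j\ge-\tau_B$, it raises $e^{\theta'_j}$ by at most $\eta\tau_B\varepsilon_j$. Hence $V(\Omega(\theta'))\le V(\theta')+\eta\varepsilon$.

The increments of $V(\theta(n))$ are $O(\eta_n)$. After subtraction of their conditional means they sum to an $L^2$-bounded martingale, which converges with probability 1. Summing (7) now shows that $\sum_{n<M}\eta_n(R(\theta(n))-\varepsilon)$ is bounded above in $M$. ∎

**Networks of modules.** During learning, each module of a network has its own parameters and receives its own components of the examples. Both theorems therefore apply to each module. If every module satisfies (4), the parameters converge with probability 1 to the constrained minimum of the sum of the objectives. This gives Theorem 2 of PM.

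### Details to the examples

**Details to Example 1.** The neurons are $k=1,2$, and the inputs $(1,1)$ and $(2,2)$ have probability $1/2$ each. With $\delta_{km}$ the Kronecker symbol, put $\rho=\max_{k,i,m}|e^{w_{kim}}-\delta_{km}|>0$. Let $Q\subset D$ be the box on which $\rho\le1/4$ and $1/3\le e^{b_k}\le2/3$.

On $Q$, the odds that input $(m,m)$ makes the neuron $k\ne m$ fire are at most $2\rho^2/(1-\rho)^2<\rho/(1-\rho)$. This event thus has probability less than $\rho$, and consequently

$$|s_{b_k}-\tfrac12|<\tfrac18,\qquad |s_{w_{kim}}/s_{b_k}-\delta_{km}|<\rho .$$

So (3) fails at a coordinate that attains $\rho$, and the compact set $Q$ misses the closed set $G$. The same inequalities show that $h$ points strictly inward on each face of $Q$ that is not a clipping bound.

For small $\kappa>0$, this remains true in a layer of width $4\kappa$ inside each such face. Start outside all these layers, which has positive probability. For large $N$, every step is shorter than $\kappa$, and a coordinate is never clipped while it is in one of its layers. By Kolmogorov's maximal inequality, with conditional probability at least $1/2$ all partial sums of $\sum_n\eta_n(\Delta(n)-h(\theta(n)))$ are also shorter than $\kappa$.

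On this event the sequence never leaves $Q$. A coordinate that enters a layer is at least $3\kappa$ from the face, and while it stays in the layer it advances toward the face by less than $2\kappa$. ∎

**Details to Example 2: the target distribution.** Label the neurons by $\sigma=\pm1$ and let $\mathbf x\in\{\pm1\}^I$, where $I$ is a large multiple of 12. Put $\beta_0=\frac12\log2$, so that $\tanh\beta_0=1/3$. Let

$$Y=\sum_ix^i,\qquad T=\tanh(\beta_0Y),\qquad S=1-T^2.$$

We choose a strictly positive, permutation-invariant $p^*$ such that

$$\mathbb E S=\frac8{I+8},\qquad\mathbb E[YT]=\frac I3,\tag{8}$$

$$\mathbb EY=\mathbb ET=\mathbb E[YS]=0\ne\mathbb E[TS].\tag{9}$$

To see that it exists, consider the points $(S,YT/I)$ for $|Y|=0,\,I/6,\,I$. They are $(1,0)$, $(o(1/I),\frac16+o(1))$ and $(o(1/I),1+o(1))$. In their triangle, the point $(\frac8{I+8},\frac13)$ has barycentric coordinates $(8+o(1))/I$, $\frac45+o(1)$ and $\frac15+o(1)$. It is thus an interior point, and some symmetric law of $Y$ with full support satisfies (8).

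The odd functions $Y,T,YS,TS$ have the distinct orders $Y,\,1,\,Y2^{-Y},\,2^{-Y}$ as $Y\to\infty$. So they are linearly independent on $\{2,4,\dots,I\}$ for large $I$. Some odd signed measure therefore annihilates the first three but not the fourth. Adding a small multiple of it gives (9) and preserves (8).

**The critical point.** The set $C$ has smooth coordinates $(\gamma,\nu,\beta)\in\mathbb R^{1+2I}$ in which the joint model is $Z^{-1}\exp(\gamma\sigma+\nu\cdot\mathbf x+\sigma\beta\cdot\mathbf x)$. In these coordinates

$$\mathcal U=\log Z-\mathbb E\big[\nu\cdot\mathbf x+\log\cosh(\gamma+\beta\cdot\mathbf x)\big]+\text{const}.$$

Let $\theta^\circ$ be the point $\gamma=0$, $\nu=0$, $\beta_i=\beta_0$. All $e^{\theta^\circ_j}$ lie in $\{\frac13,\frac12,\frac23\}$, so it is interior to $D$. Under the model at $\theta^\circ$, the variables $\sigma,\sigma x^1,\dots,\sigma x^I$ are independent, with means $0,\frac13,\dots,\frac13$. By (8) and (9), the gradient of $\mathcal U$ vanishes.

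The second derivative in the direction $(g,u,v)$ is the model variance of $g\sigma+u\cdot\mathbf x+\sigma v\cdot\mathbf x$ minus $\mathbb E[S(g+v\cdot\mathbf x)^2]$. It equals

$$\Big[\big(g+\tfrac13\textstyle\sum_iu_i\big)^2+\tfrac89|u|^2-\tfrac{8}{I+8}g^2\Big]+\Big[\tfrac89|v|^2-\mathbb E[S(v\cdot\mathbf x)^2]\Big].$$

Minimizing over $u$ shows that the first bracket is nonnegative and vanishes exactly when all $u_i=-3g/(I+8)$.

The matrix $\mathbb E[S\mathbf x\mathbf x^\top]$ is permutation invariant and has trace below 8. Its eigenvalue on $(1,\dots,1)$ is $\mathbb E[SY^2]/I=O(1/I)$, and its other eigenvalue is at most $8/(I-1)$. So the second bracket is positive definite for large $I$.

The Hessian is thus positive semidefinite, and its kernel is a line. Along this line $\log Z$ is even in $g$, so the third derivative of $\mathcal U$ is $2\mathbb E[TS]\neq0$. Hence $\theta^\circ$ is not a local minimum.

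**The mean update near the critical point.** As coordinates near $\theta^\circ$, use the $c_B$ together with the $(\gamma,\nu,\beta)$ of the blockwise normalized point. In smooth coordinates, an unclipped step has size $O(\eta)$ and mean $\eta h+O(\eta^2)$, where $h$ now denotes the transformed vector field.

By (5) and (6), the Jacobian of $h$ at $\theta^\circ$ is block triangular. One block has the eigenvalues $-\tau_Bs_B<0$. The other is minus the Hessian of $\mathcal U$, taken with respect to the inner product in (6). So 0 is a simple eigenvalue and all others are negative.

Pass linearly to coordinates $(t,y)$ centered at $\theta^\circ$, with $t$ along the kernel and $y$ in the invariant complement. On the tangent space of $C$, the coordinate $t$ is the orthogonal projection onto the kernel. The coefficient of $t^2$ in $h_t$ is therefore a nonzero multiple of the third derivative above. After rescaling $t$ and choosing a suitable basis for $y$, there is $a>0$ with

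$$h_t=-t^2+O(|t|^3+|t||y|+|y|^2),\qquad y\cdot h_y\le-a|y|^2+O\big(|y|(t^2+|y|^2)\big).\tag{10}$$

Near the origin, $h=0$ implies $|y|=O(t^2)$ and then $t=0$. Thus $\theta^\circ$ is isolated in $G$, and has positive distance from all local minima.

**Convergence to the critical point.** Let $r_0>0$ be small and $r_{n+1}=r_n-\eta_nr_n^2$. Then $\sum\eta_nr_n^2\le r_0$, so $r_n\to0$. Also $1/r_{n+1}\le1/r_n+2\eta_n$, which gives $1/r_n\le1/r_0+2\log(n+N)$.

Put $d_n=(t_n-r_n,y_n)$ and $F_n=|d_n|^2/r_n^2$. While $F_n\le1/4$, no step is clipped if $N$ is large, and (10) gives

$$d\cdot\big(h+(r^2,0)\big)\le-(t+r)(t-r)^2-a|y|^2+O(r^4+r^2|y|)\le-r|d|^2+O(r^4).$$

Hence $\mathbb E_n|d_{n+1}|^2\le(1-2\eta_nr_n)|d_n|^2+O(\eta_nr_n^4+\eta_n^2)$. Since $r_{n+1}^2\ge(1-2\eta_nr_n)r_n^2$, we obtain

$$\mathbb E_nF_{n+1}\le F_n+O(\eta_nr_n^2+\eta_n^2/r_n^2),$$

with constants independent of $r_0$ and $N$. Choose first $r_0$ small and then $N$ large, so that these error terms sum to at most $1/16$.

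The event $F_0<1/16$ has positive probability. Conditional on it, $F_n$ stopped on first exceeding $1/4$ has mean at most $1/8$ for every $n$. By Markov's inequality, it is stopped with probability at most $1/2$. On the remaining event no step is clipped and $|(t_n,y_n)|\le\frac32r_n\to0$, that is, $\theta(n)\to\theta^\circ$. ∎
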